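# HOW WEAK AN INTERACTION CAN BE SCREENED: MINIMAX BOUNDARIES FOR INDEPENDENT CONTINUOUS AND DISCRETE PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening by the modified Blum-Kiefer-Rosenblatt correlation (MBKR for short) was proposed to find interactions among continuous and discrete predictors. We determine how far any procedure can improve on it in regressions with independent predictors, normal errors, a bounded signal and at most $s$ terms of bounded order. Each predictor enters through a fixed finite-dimensional space of functions, its coding. Suppose $p\ge n^3$ and $\lambda=n^{-1}\log p\to0$, and let $\kappa=\min(1,s\lambda)$. Under regularity conditions on the codings, the smallest total effect that can be surely retained is of exact order
$$\min(\kappa,\ \kappa^{1-\alpha}\lambda^{\alpha/2}).$$
The exponent $\alpha$ is determined by the coding. It is $1$ for additively coded genetic markers, $1/3$ for cubic splines and $0$ for dummy variables. Its possible values are precisely $1$ and the rational numbers in $[0,1/2]$. Marginal procedures need an effect of order $\lambda^{\alpha/2}$ even when $s$ is only a power of $\log n$. The original MBKR screening attains the boundary when $\alpha=1$ and $s\ge\lambda^{-1/2}$. Applied to the residuals of a best subset fit, the MBKR attains it for every $\alpha$ when $s\le\lambda^{\eta-1}$ for a fixed $\eta>0$, and a second-moment utility attains it for every $\alpha$ and $s$.

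**Key words and phrases:** Blum-Kiefer-Rosenblatt correlation, facial reduction, interaction screening, minimax lower bound, sure screening property, total effect.

## 1. Introduction

A genetic study may record expression levels and discrete markers at many more loci than it has subjects. A locus can matter solely because it changes the effects of other loci, and a screening step should keep such a locus. It is then natural to ask how much of the variance of the response a predictor must account for before it can be found.

Correlation screening (Fan and Lv (2008)) can miss a predictor that has no main effect. This has led to utilities that respond to any kind of dependence, such as the distance correlation (Li, Zhong and Zhu (2012)). For data that mix continuous and discrete predictors, Zhou and Zhu (2018) proposed ranking the predictors by
$$MBKR(X_k,Y)=\iint \mathrm{corr}^2\{I(X_k\le x),I(Y\le y)\}\,dF_{X_k}(x)\,dF_Y(y),\tag{1.1}$$
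with $0/0=0$. Their procedure, the MBKR-SIS, finds interactions well in their simulations. Its sure screening property assumes that (1.1) is at least of order $n^{-\gamma}$, $\gamma<1/4$, for each important predictor. That assumption concerns the utility and does not say which effects are large enough. Zhou and Zhu also reported difficulty with less sparse models and with many weak signals, and left these cases for further research.

Two lines of work bear on the question. The first gives sufficient conditions for finding interactions. Jiang and Liu (2014) used inverse regression. Andoni et al. (2014) learned sparse polynomials from correlations with the squared response. Fan et al. (2016) screened with the squared response. They showed that, in a two-way model with independent standard normal predictors, $\mathrm{cov}(X_k^2,Y^2)$ is twice the sum of the squared coefficients that involve $X_k$. Yu, Bien and Tibshirani (2019) screened interactions against the residuals of a main-effect fit.

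The second line gives minimax rates for neighboring problems. Ye and Yang (2018) treated estimation in two-way interaction models. In linear models with an independent normal design and $p\ge n^3$, a sparse signal can be detected when its variance is of order $\min(s\log p/n,\,n^{-1/2})$ if the error variance is known. The second term is lost if the error variance is unknown, because many weak coefficients then pass for noise (Ingster, Tsybakov and Verzelen (2010); Cai and Guo (2017); Carpentier and Verzelen (2021)). Gao and Wang (2022) tested whether a given binary label changes the coefficients of a linear model, with $p<n$. To our knowledge, the minimax boundary for screening predictors by their total effect in interaction models has not been determined.

We determine it here for independent predictors, interactions of any fixed order and all sparsity levels. Our lower bound covers all procedures. It starts from the known device of disguising weak coefficients as noise, and lets one predictor rotate the vector of these coefficients. The data then reveal little more than the change in the length of that vector. The difficulty of screening therefore depends on how far a curve built from the coding can move while staying close to a sphere. This produces the exponent $\alpha$. The cases $\alpha=1$ and $\alpha=0$ resemble detection with known and unknown variance. The rates for $0<\alpha<1$ have no counterpart in those problems.

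The rest of this paper proceeds as follows. Section 2 introduces the exponent and states the lower bounds and the matching upper bounds. Section 3 computes the exponent for common codings and classifies its values. Section 4 discusses limitations. All proofs are in the Supplementary Materials that follow it.

## 2. The Screening Boundary

### 2.1. The model

A *coding* is a pair $(\mu,V)$, where $\mu$ is a distribution on $\mathbb R$ and $V\subset L^2(\mu)$ is a space of dimension $r\ge2$ that contains the constants. We fix an orthonormal basis $e_0=1,e_1,\dots,e_{r-1}$ of $V$. Let $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$, where $X_k$ has coding $(\mu_k,V_k)$ with basis $(e_{k,j})$. We observe $n$ independent copies of $(\mathbf x,Y)$, where
$$Y=f(\mathbf x)+\varepsilon,\qquad f(\mathbf x)=\sum_\nu\theta_\nu\prod_{k=1}^p e_{k,\nu_k}(X_k).\tag{2.1}$$
The sum runs over multi-indices with at most $d$ nonzero entries, and $d\ge2$ is fixed. No heredity condition is imposed. We assume the following.

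**(A1)** The variables $X_1,\dots,X_p,\varepsilon$ are independent, and $\varepsilon$ is standard normal. The codings come from a fixed finite list. Each member of the list is used by at least $c_0p$ predictors, for a constant $c_0>0$.

**(A2)** For each coding in the list, $\mu$ is continuous or has finite support, the functions in $V$ have moments of all orders, and $e_1$ is sub-Gaussian under $\mu$.

**(A3)** $p\ge n^3$ and $\lambda=n^{-1}\log p\to0$.

Let $\mathcal H$ be the linear space of all $f$ of the form (2.1), with norm $\|f\|=\{Ef^2(\mathbf x)\}^{1/2}$. Let $\mathcal F(s)$ consist of those $f\in\mathcal H$ with $\|f\|\le1$ and at most $s$ nonzero coefficients. We measure the importance of $X_k$ by its *total effect* (Homma and Saltelli (1996)),
$$T_k(f)=E\,\mathrm{var}\{f(\mathbf x)\mid \mathbf x_{-k}\}=\sum_{\nu:\,\nu_k\ne0}\theta_\nu^2 .$$
Thus $T_k(f)>0$ if and only if $X_k$ is important in the sense of Zhou and Zhu (2018).

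Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d$, $c_0$ and the list of codings, but not on $n$, $p$, $s$ or $f$.

### 2.2. The exponent of a coding

We begin with a small example.

**Example 1.** Let $X_1,X_2,X_3,\varepsilon$ be independent standard normal variables. For small $t$, set
$$Y=tX_1X_2+(1-t^2X_1^2/2)X_3+\varepsilon .$$
The total effect of $X_1$ is $t^2+t^4/2$. Given $X_1$, the response is normal with mean zero and variance $2+t^4X_1^4/4$. An effect of order $t^2$ therefore changes the conditional distribution only at order $t^4$. The reason is that the coefficient vector $(tx,\,1-t^2x^2/2)$ stays close to the unit circle.

For a general coding, a *curve* is a finite vector $H$ of functions in $V$. Write $|H|$ for its Euclidean length and $\mathrm{var}(H)=\sum_j\mathrm{var}(H_j)$, with moments taken under $\mu$. Define
$$\omega(\delta)=\sup\{\mathrm{var}(H):\ E|H|^2\le1,\ \mathrm{sd}(|H|^2)\le\delta\}.\tag{2.2}$$
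We show in Section S1 that there is a rational number $\alpha(\mu,V)\in[0,1]$ such that
$$c\,\delta^{\alpha(\mu,V)}\le\omega(\delta)\le C\delta^{\alpha(\mu,V)},\qquad 0<\delta\le1.\tag{2.3}$$
We call it the *exponent* of the coding. Let $\alpha$ be the smallest exponent in the list, let $\kappa=\min(1,s\lambda)$, and define
$$\tau^*=\min(\kappa,\kappa^{1-\alpha}\lambda^{\alpha/2})=
\begin{cases}
s\lambda, & s\le\lambda^{-1/2},\\
s^{1-\alpha}\lambda^{1-\alpha/2}, & \lambda^{-1/2}\le s\le\lambda^{-1},\\
\lambda^{\alpha/2}, & s\ge\lambda^{-1}.
\end{cases}\tag{2.4}$$

### 2.3. Two lower bounds

Our main result allows a procedure to know $s$, the codings and the error distribution. The procedure may also keep $p^{1/2}$ predictors, which is more than the sample size.

**Theorem 1. (Minimax Lower Bound)** *Assume (A1)–(A3) and fix $\beta\in(0,1)$. There is a constant $c_\beta>0$ such that the following holds for all large $n$ and all $s\ge1$. For every procedure $\widehat{\mathcal A}$ with $|\widehat{\mathcal A}|\le p^{1/2}$, there exist $f\in\mathcal F(s)$ and $k$ with*
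$$T_k(f)\ge c_\beta\tau^*\qquad\text{and}\qquad \mathrm{pr}_f(k\in\widehat{\mathcal A})\le\beta .$$

The proof uses only main effects and two-way interactions.

Call a procedure *marginal* if it computes a score for each $k$ from $\{(X_{i,k},Y_i)\}_{i\le n}$ alone and keeps a fixed number of the highest scores, with ties broken by index. The score function may depend on $k$. The MBKR-SIS with a prescribed model size is marginal. Such procedures gain almost nothing from sparsity.

**Theorem 2. (Lower Bound for Marginal Procedures)** *Assume (A1)–(A3), fix $\beta\in(0,1)$, and let $r$ be the dimension of a coding in the list with exponent $\alpha$. There are constants $c_\beta,C>0$ such that the following holds for all large $n$ and all $s\ge C(\log n)^{r-1}$. For every marginal procedure with $|\widehat{\mathcal A}|\le p^{1/2}$, there exist $f\in\mathcal F(s)$ and $k$ with*
$$T_k(f)\ge c_\beta\lambda^{\alpha/2}\qquad\text{and}\qquad \mathrm{pr}_f(k\in\widehat{\mathcal A})\le\beta .$$

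### 2.4. A screening procedure

To attain $\tau^*$ we screen residuals, as in the iterative method of Fan and Lv (2008). Let $c_1>0$ be a sufficiently small constant, and split the sample into two halves.

1. If $s\lambda\le c_1$, let $\hat f$ minimize the residual sum of squares on the first half over all members of $\mathcal H$ with at most $s$ terms. Otherwise let $\hat f=0$. Keep every predictor that appears in $\hat f$.
2. On the second half, compute a marginal utility between each $X_k$ and $R=Y-\hat f(\mathbf x)$. Keep, in addition, the $\lfloor1/(2\lambda)\rfloor$ predictors with the largest utilities.

With $c_1\le1/(2d)$, the retained set $\widehat{\mathcal A}$ has at most $n/\log p$ elements.

We consider two utilities. The first is $\widehat{MBKR}(X_k,R)$, obtained by putting the empirical distribution in (1.1). For the second, let $\mathcal W_k$ be the span of the products of two functions in $V_k$, and let $(g_{k,j})$ be an orthonormal basis of its mean-zero part. Estimate $E\{R^2g_{k,j}(X_k)\}$ by the median of the sample means over $\lceil16\log p\rceil$ disjoint blocks of equal, maximal size. The *moment utility* $\widehat D_k$ is the sum over $j$ of the squares of these estimates. Neither utility uses $\alpha$.

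**Theorem 3. (Sure Screening Property)** *Assume (A1)–(A3). In each of the following cases there is a constant $C$ such that, for all large $n$,*
$$\inf_{f\in\mathcal F(s)}\mathrm{pr}_f\big[\{k:T_k(f)\ge C\tau\}\subseteq\widehat{\mathcal A}\,\big]\ge1-C/p .$$

1. *The moment utility is used, $s$ is arbitrary, and $\tau=\tau^*$.*
2. *The MBKR is used, $s\le\lambda^{\eta-1}$ for a fixed $\eta\in(0,1)$, and $\tau=\tau^*$. Here $C$ depends on $\eta$.*
3. *Step 1 is omitted, so that $R=Y$ and the whole sample is used, $s$ is arbitrary, and $\tau=\lambda^{\alpha/2}$. Either the moment utility is used, or $\alpha=1$ and the MBKR is used.*

By Theorem 1 and part 1, $\tau^*$ is the minimax boundary, with no logarithmic gap. By Theorem 2 and part 3, $\lambda^{\alpha/2}$ is the boundary for marginal procedures once $s\ge C(\log n)^{r-1}$.

These results show how far the MBKR-SIS can be improved in model (2.1). If $\alpha=1$ and $s\ge(n/\log p)^{1/2}$, no procedure improves on its rate. Its difficulty with many weak signals is then shared by all methods. If $\alpha<1$ and $C(\log n)^{r-1}\le s=o(n/\log p)$, then $\tau^*=o(\lambda^{\alpha/2})$. The MBKR-SIS is then suboptimal, and no change of marginal utility can repair it.

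## 3. Examples

### 3.1. Some common codings

**Proposition 1.** *Let $(\mu,V)$ satisfy (A2), and let $m\ge1$ be an integer.*

1. *Let $V=\mathrm{span}\{x^a:a\in A\}$, where $A=\{0=a_0<a_1<\dots<a_{r-1}=m\}$ is a set of integers. Suppose each element of $A\setminus\{0,m\}$ is the midpoint of two distinct elements of $A$. If $\mu$ has at least $2m+1$ support points, the exponent is $a_1/m$. In particular, it is $1/m$ for the polynomials of degree at most $m$.*
2. *If $V$ consists of the polynomials of degree at most $m$ and $\mu$ has between $2$ and $2m$ support points, the exponent is $0$. It is also $0$ whenever $V$ contains a nonconstant indicator function.*
3. *Let $V$ be the splines of degree $m$ with finitely many fixed knots. If $\mu$ is continuous and gives positive mass to each piece, the exponent is $1/m$.*

Table 1 lists the resulting boundaries.

**Table 1.** The boundary $\tau^*$, where $\lambda=n^{-1}\log p$.

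| Coding | $\alpha$ | $s\le\lambda^{-1/2}$ | $\lambda^{-1/2}\le s\le\lambda^{-1}$ | $s\ge\lambda^{-1}$ |
|---|---|---|---|---|
| Linear, at least three levels | $1$ | $s\lambda$ | $\lambda^{1/2}$ | $\lambda^{1/2}$ |
| Quadratic, at least five levels | $1/2$ | $s\lambda$ | $s^{1/2}\lambda^{3/4}$ | $\lambda^{1/4}$ |
| Cubic spline | $1/3$ | $s\lambda$ | $s^{2/3}\lambda^{5/6}$ | $\lambda^{1/6}$ |
| Binary or dummy coded | $0$ | $s\lambda$ | $s\lambda$ | $1$ |

Three-class genetic markers, such as those analyzed by Zhou and Zhu (2018), fall at both ends of the table. Suppose they act through the allele count $0,1,2$. The MBKR-SIS then retains every total effect above $C(\log p/n)^{1/2}$, however many terms the model has. If dominance terms are allowed and $s\ge n/\log p$, a marker whose total effect is bounded away from zero can escape every procedure.

### 3.2. The possible exponents

**Theorem 4. (Classification)** *For codings that satisfy (A2), the following hold.*

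1. *The exponent is $0$ if and only if some nonconstant curve has constant length. It is $1$ if and only if no nonconstant curve $H$ has $|H|^2\in V$.*
2. *The set of exponents that occur is $\{1\}\cup(\mathbb Q\cap[0,1/2])$.*
3. *A positive exponent of an $r$-dimensional coding is at least $2^{2-r}$. This value occurs for every $r\ge2$.*

Without sparsity, and with $\alpha>0$, retaining a small total effect $\tau$ takes a sample of order $\tau^{-2/\alpha}\log p$. By Theorem 4, the power of $1/\tau$ is either $2$ or at least $4$, and its largest finite value in dimension $r$ is $2^{r-1}$.

## 4. Discussion

In model (2.1), one geometric exponent of the coding fixes the limit of interaction screening at every sparsity level. The lower bounds carry over to any larger class of distributions that contains our model, including classes with correlated predictors or unknown errors.

The upper bounds are more restricted. They use independent predictors and normal errors. Step 1 needs $s$ and the bases, and is a combinatorial search; we make no claim of computational efficiency. When $0<\alpha<1$ and $s$ is beyond the range in part 2 of Theorem 3, we attain the boundary with the moment utility and have not proved that the MBKR does so. We have not determined the sharp constants, or the boundary for codings whose dimension grows with $n$.

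## Supplementary Materials

Write $\phi$ for the standard normal density and $\mathrm{KL}$ for the Kullback-Leibler divergence.

### S1. Existence of the exponent

Let $\mathbf e=(e_0,\dots,e_{r-1})^{\mathrm T}$. A curve has the form $H=B^{\mathrm T}\mathbf e$. With $G=BB^{\mathrm T}$,
$$|H|^2=\mathbf e^{\mathrm T}G\mathbf e,\qquad E|H|^2=\mathrm{tr}\,G,\qquad \mathrm{var}(H)=\mathrm{tr}\,G-G_{00}.\tag{S.1}$$
Every positive semidefinite $G$ arises from a curve with $r$ components. Hence (2.2) maximizes a linear function over a compact set of matrices, and the maximum is attained by a curve with $r$ components. Increasing $G_{00}$ changes neither $\mathrm{var}(H)$ nor $\mathrm{sd}(|H|^2)$, so we may take the maximizer to have $E|H|^2=1$.

Since $\mathrm{var}(\mathbf e^{\mathrm T}G\mathbf e)$ is a quadratic form in $G$, the Tarski-Seidenberg theorem shows that $\omega$ is semialgebraic. The curve $(c\delta)^{1/2}e_1$ gives $c\delta\le\omega(\delta)\le1$ on $(0,1]$. A positive semialgebraic function is asymptotic, as $\delta\downarrow0$, to a constant times a rational power of $\delta$, by its Puiseux expansion (Bochnak, Coste and Roy (1998)). As $\omega$ is nondecreasing, (2.3) follows. By compactness, $\omega(\delta)\downarrow\omega(0)$ as $\delta\downarrow0$. The exponent is therefore zero if and only if $\omega(0)>0$.

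### S2. Proof of Theorem 1

Fix a coding in the list with exponent $\alpha$ and dimension $r$. Only predictors with this coding are used. Let $J$ index $\lfloor c_0p/2\rfloor$ of them. For the others write $\xi_l=e_1(X_l)$. The $\xi_l$ are independent and identically distributed with mean zero and variance one. They satisfy $Ee^{t\xi_l}\le e^{Bt^2}$ for all real $t$ and some $B\ge1/2$. Put $\sigma_0^2=1/(8B)$.

Let $a\in(0,\sigma_0^2/2]$ be a small constant. In this section and the next, $C$ does not depend on $a$. We construct distributions $P_k$, $k\in J$, and $Q$ for the data such that
$$\mathrm{KL}(P_k,Q)\le Ca\log p+C.\tag{S.2}$$
This suffices for the following reason. Let $K$ be uniform on $J$. If the data follow $Q$ independently of $K$, the event $\{K\in\widehat{\mathcal A}\}$ has probability at most $p^{1/2}/|J|$. The data processing inequality then gives
$$\frac1{|J|}\sum_{k\in J}P_k(k\in\widehat{\mathcal A})\le\frac{Ca\log p+C+\log2}{\log(|J|/p^{1/2})}\le\beta\tag{S.3}$$
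for small $a$ and large $n$.

For a random variable $U$, write $g_U(y)=E\phi(y-U)$ and $\Lambda_U(z)=Ee^{zU}$. If $Ee^{U^2/2}$ and $Ee^{U'^2/2}$ are finite, then
$$\int\frac{(g_U-g_{U'})^2}{\phi}=\sum_{j\ge1}\frac{(EU^j-EU'^j)^2}{j!}=\frac1\pi\int_{\mathbb C}|\Lambda_U(z)-\Lambda_{U'}(z)|^2e^{-|z|^2}dz,\tag{S.4}$$
where $dz$ is area measure. The first equality follows from the Hermite expansion $\phi(y-u)/\phi(y)=\sum_ju^j\mathrm{He}_j(y)/j!$. The second follows from the orthogonality of the powers $z^j$.

**Lemma 1.** *Let $U=\sum_lw_l\xi_l$ be a finite sum with $\sigma^2=\sum_lw_l^2\le\sigma_0^2$. Obtain $U'$ by replacing the $\xi_l$ with $l$ outside a set $O$ by independent copies. Let $\phi_v$ be the $\mathcal N(0,1+v)$ density, where $0\le v\le\sigma_0^2$. Then*
$$E\int\frac{\phi(y-U)\phi(y-U')}{\phi_v(y)}\,dy\le\exp\Big[C\Big\{(\sigma^2-v)^2+\max_lw_l^2+\sum_{l\in O}w_l^2\Big\}\Big].$$

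*Proof.* Write $U=W+Z$, where $W$ is the sum over $O$. Let $\sigma_W^2$ and $\sigma_Z^2$ be the two variances. The left side equals $1+E\int\{g_Z(y-W)-\phi_v(y)\}^2/\phi_v(y)\,dy$. Since $\phi_v\ge\phi/\sqrt2$, (S.4) applied conditionally on $W$ bounds it by
$$1+C\int_{\mathbb C}E\big|e^{zW}\Lambda_Z(z)-e^{vz^2/2}\big|^2e^{-|z|^2}dz.\tag{S.5}$$

The entire function $\Lambda_\xi(z)-e^{z^2/2}$ vanishes to order three at zero and is bounded by $2e^{B|z|^2}$. By the Schwarz lemma it is bounded by $C|z|^3e^{B|z|^2}$. Replacing the factors of $\Lambda_Z$ one at a time gives
$$|\Lambda_Z(z)-e^{\sigma_Z^2z^2/2}|\le C|z|^3e^{B\sigma^2|z|^2}\sum_l|w_l|^3 .$$
The same use of the Schwarz lemma gives $|\Lambda_W(z)-1|\le C\sigma_W^2|z|^2e^{B\sigma_W^2|z|^2}$. Hence
$$E|e^{zW}-1|^2=\Lambda_W(2\,\mathrm{Re}\,z)-2\,\mathrm{Re}\,\Lambda_W(z)+1\le C\sigma_W^2|z|^2e^{4B\sigma_W^2|z|^2}.$$
We also have $|\Lambda_Z(z)|\le e^{B\sigma_Z^2|z|^2}$ and $|e^{\sigma_Z^2z^2/2}-e^{vz^2/2}|\le|\sigma_Z^2-v|\,|z|^2e^{\sigma_0^2|z|^2/2}$.

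As $4B\sigma^2\le1/2$, the expectation in (S.5) is at most
$$C(1+|z|^6)e^{|z|^2/2}\Big\{\sigma_W^2+\Big(\sum_l|w_l|^3\Big)^2+(\sigma_Z^2-v)^2\Big\}.$$
Now integrate, and use $(\sum_l|w_l|^3)^2\le\max_lw_l^2$ and $(\sigma_Z^2-v)^2\le2(\sigma^2-v)^2+2\sigma_W^2$. ∎

*The case $s<r^2$.* Let $P_k$ correspond to $f=(a\lambda)^{1/2}e_1(X_k)$, and $Q$ to $f=0$. Then $\mathrm{KL}(P_k,Q)=(a/2)\log p$ and $T_k(f)=a\lambda\ge a\tau^*/r^2$. The claim follows from (S.3).

*The prior for $s\ge r^2$.* Put
$$b=\lfloor\min(s,1/\lambda)/r^2\rfloor,\qquad v=a\lambda b,\qquad\delta=\min(1,\lambda^{1/2}/\kappa).$$
For large $n$ we have $1\le b\le n$, $a\kappa/(2r^2)\le v\le a\kappa$ and $v\delta\le a\lambda^{1/2}$. Choose $H=(H_1,\dots,H_r)$ with $E|H|^2=1$, $\mathrm{sd}(|H|^2)\le\delta$ and $\mathrm{var}(H)=\omega(\delta)$.

Outside $J$, form $rb$ disjoint blocks of $L=\lfloor c_0p/(2rb)\rfloor$ predictors each. Label them by the pairs $(j,u)$ with $j\le r$ and $u\le b$. Draw one index $\ell(j,u)$ uniformly from each block, independently, and set
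$$f_{k,\ell}(\mathbf x)=(a\lambda)^{1/2}\sum_{j=1}^r\sum_{u=1}^bH_j(X_k)\,\xi_{\ell(j,u)}.$$
This function has at most $r^2b\le s$ terms, and $\|f_{k,\ell}\|^2=v\le1$. Moreover,
$$T_k(f_{k,\ell})=v\,\omega(\delta)\ge ca\kappa\delta^\alpha=ca\tau^* .$$
Let $P_k$ be the law of the data averaged over $\ell$. Under $Q$, let the responses be independent $\mathcal N(0,1+v)$ variables, independent of the predictors. By (S.3), it remains to prove (S.2).

*The divergence.* Condition on column $k$ of the design, which has the same law under $P_k$ and $Q$. Put
$$\sigma_i^2=v|H(X_{i,k})|^2,\qquad S=\sum_{i=1}^n|H(X_{i,k})|^2 .$$
Call row $i$ good if $\sigma_i^2\le\sigma_0^2$. By the chain rule, the conditional divergence is that of the good rows plus the expected divergence of the other rows given the good ones.

For the second part, convexity allows us to condition on $\ell$ as well. A row that is not good then contributes at most
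$$\tfrac12\{\log(1+v)+(1+\sigma_i^2)/(1+v)-1\}\le\tfrac12(v+\sigma_i^2)\le\sigma_i^2\le4(\sigma_i^2-v)^2/\sigma_0^2,$$
because $v\le\sigma_0^2/2<\sigma_i^2/2$.

The first part is at most the logarithm of the second moment, under $Q$, of the likelihood ratio of the good rows. Let $\ell'$ be an independent copy of $\ell$, and let $O$ be the set of blocks in which the two agree. Given $(\ell,\ell')$, the product of the two likelihood ratios has an expectation that factors over rows. Each factor has the form in Lemma 1, with squared weights at most $a\lambda|H(X_{i,k})|^2$. With $t=Ca\lambda S$, the whole conditional divergence is therefore at most
$$C\sum_{i=1}^n(\sigma_i^2-v)^2+t+\log E_Oe^{t|O|}.\tag{S.6}$$

The first term has mean at most $Cnv^2\delta^2\le Ca^2\log p$. The second has mean $Ca\log p$. Since $|O|$ is binomial with parameters $rb$ and $1/L$, the third is at most $\min(rbe^t/L,\ rbt)$.

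On $\{S\le2n\}$, the third term is at most $Cn^2p^{2Ca-1}$. By (A3), this is at most one for small $a$ and large $n$. On $\{S>2n\}$ we have $S\le2(S-n)^2/n$. Also $\mathrm{var}(S)\le n$ and $b\lambda\le1$, so $E\{rbt\,I(S>2n)\}\le Ca$. Averaging (S.6) over column $k$ gives (S.2). ∎

### S3. Proof of Theorem 2

Keep $J$ and the $\xi_l$ from Section S2, and let $t=\lceil\log_2n\rceil$. By Bondarenko, Radchenko and Viazovska (2013), there are $N\le Ct^{r-1}$ unit vectors $u_1,\dots,u_N\in\mathbb R^r$ over which every polynomial of degree at most $t$ has the same average as over the sphere. Fix $N$ of the variables $\xi_l$, relabel them $\xi_1,\dots,\xi_N$, and put $\mathbf U=N^{-1/2}\sum_lu_l\xi_l$. Then $\mathrm{cov}(\mathbf U)=\mathbf I/r$.

For a unit vector $\theta$, the $j$th cumulant of $\theta^{\mathrm T}\mathbf U$ is that of $\xi_1$ multiplied by $N^{-j/2}\sum_l(\theta^{\mathrm T}u_l)^j$. For $j\le t$, it does not depend on $\theta$ and it vanishes if $j$ is odd. The same is then true of the moments $m_j(\theta)=E(\theta^{\mathrm T}\mathbf U)^j$. Since $\theta^{\mathrm T}\mathbf U$ is sub-Gaussian with constant $B$, there is a constant $C_1$ with $m_j(\theta)^2\le C_1^jj!$ for all $j$. Put $\sigma_1^2=\min\{\sigma_0^2,1/(2C_1)\}$ and take $a\le\sigma_1^2/2$.

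Let $H$ attain $\omega(\lambda^{1/2})$, with $r$ components and $E|H|^2=1$. For $k\in J$ set
$$f_k=a^{1/2}H(X_k)^{\mathrm T}\mathbf U .$$
This function has at most $rN$ terms, $\|f_k\|^2=a/r$, and $T_k(f_k)=a\,\omega(\lambda^{1/2})/r\ge ca\lambda^{\alpha/2}$.

Fix a unit vector $\theta_0$, and let $g_0$ be the density of $a^{1/2}\theta_0^{\mathrm T}\mathbf U+\varepsilon$. By Jensen's inequality, $g_0\ge e^{-a/2}\phi$. Given $X_k=x$, the response is $\sigma\theta^{\mathrm T}\mathbf U+\varepsilon$ for a unit vector $\theta$, where $\sigma^2=a|H(x)|^2$. Call its density $g^x$.

If $\sigma^2\le\sigma_1^2$, then (S.4) gives
$$\mathrm{KL}(g^x,g_0)\le C\sum_{j\ge1}\frac{\{\sigma^jm_j(\theta)-a^{j/2}m_j(\theta_0)\}^2}{j!}\le C(\sigma^2-a)^2+C2^{-t}.$$
Here we used $|\sigma^j-a^{j/2}|\le j\sigma_1^{j-2}|\sigma^2-a|$ for even $j\le t$, and bounded each term with $j>t$ by $4\cdot2^{-j}$. If $\sigma^2>\sigma_1^2$, convexity gives $\mathrm{KL}(g^x,g_0)\le(\sigma^2+a)/2\le C(\sigma^2-a)^2$.

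Let $P_k$ be the law under $f_k$ of the responses and the columns in $J$. Under $Q$, let the responses have density $g_0$, independently of these columns. Then
$$\mathrm{KL}(P_k,Q)\le n(Ca^2\lambda+C/n),$$
which gives (S.2). If a marginal procedure keeps $k\in J$, then $k$ has one of the $\lfloor p^{1/2}\rfloor$ highest scores within $J$. That set of indices depends only on the responses and the columns in $J$, so (S.3) applies to it. ∎

### S4. Proof of Theorem 3

We use four lemmas. The first two are standard in form, and the second uses the small-ball method (Koltchinskii and Mendelson (2015)).

**Lemma 2.** *For each $t\ge2$, $\|g\|_{L^t}\le C_t\|g\|$ for all $g\in\mathcal H$.*

*Proof.* Use induction on the order $d$, starting from the constants. Write
$$g-Eg=\sum_k\sum_{j\ge1}e_{k,j}(X_k)\,q_{k,j}(X_1,\dots,X_{k-1}),$$
where each $q_{k,j}$ has order at most $d-1$. The terms indexed by $k$ are martingale differences. The Burkholder and Minkowski inequalities, followed by the induction hypothesis, give
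$$\|g-Eg\|_{L^t}^2\le C\sum_{k,j}\|q_{k,j}\|_{L^t}^2\le C\sum_{k,j}\|q_{k,j}\|^2=C\,\mathrm{var}(g).\qquad∎$$

**Lemma 3.** *If $c_1$ is small enough then, with probability at least $1-C/p$, the function $h=f-\hat f$ satisfies $\|h\|^2\le\min(1,C\kappa)$.*

*Proof.* If $s\lambda>c_1$, then $h=f$ and $\kappa\ge c_1$, so the claim holds. Suppose $s\lambda\le c_1$. There are at most $e^{Cs\log p}$ sets of at most $2s$ basis terms.

Consider $g\in\mathcal H$ with at most $2s$ terms and $\|g\|=1$. Lemma 2 and the Paley-Zygmund inequality give $\mathrm{pr}(|g|\ge1/2)\ge c$. For a fixed set of terms, $\{|g|\ge1/2\}$ is a union of two half-spaces in at most $2s$ features. By Sauer's lemma, the class of all these events picks out at most $e^{Cs\log p}$ subsets of any $n$ points.

For small $c_1$, the Vapnik-Chervonenkis inequality shows that all these events have frequency at least $c/2$ in the first half of the sample, with probability at least $1-Ce^{-cn}$. On that event, $\sum_ih(\mathbf x_i)^2\ge cn\|h\|^2$, where the sum is over the first half.

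The definition of $\hat f$ gives $\sum_ih(\mathbf x_i)^2\le4\max|\Pi\boldsymbol\varepsilon|^2$. The maximum is over the projections $\Pi$ onto spans of at most $2s$ terms. A chi-square tail bound and a union bound show that it is at most $Cs\log p$ with probability at least $1-1/p$. Hence $\|h\|^2\le Cs\lambda$, with $C$ free of $c_1$. Take $c_1\le1/C$. ∎

From now on, fix $h\in\mathcal H$ with $\|h\|\le1$. Write
$$R=h(\mathbf x)+\varepsilon,\qquad M_k=MBKR(X_k,R),\qquad D_k=\mathrm{var}\{E(h^2\mid X_k)\}.$$
Expand $h=\sum_je_{k,j}(X_k)h_j(\mathbf x_{-k})$, and let $G$ be the matrix with entries $E(h_jh_{j'})$. Then $E(h^2\mid X_k)=\mathbf e^{\mathrm T}G\mathbf e\in\mathcal W_k$, $\mathrm{tr}\,G=\|h\|^2$ and $\mathrm{tr}\,G-G_{00}=T_k(h)$. Apply (S.1) and (2.3) to $G/t$, and recall that $\omega\le1$. If $\alpha>0$, we obtain
$$T_k(h)\le Ct\,(D_k^{1/2}/t)^\alpha\qquad\text{for every positive }t\ge\|h\|^2.\tag{S.7}$$

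**Lemma 4.** *Let $u_k$ be either $M_k$ or $D_k$, and let $\hat u_k$ be its estimate from $n'\in[n/2,n]$ observations. Then $\sum_ku_k\le C$. For large $n$, with probability at least $1-C/p$,*
$$\hat u_k\le C(u_k+\lambda)\quad\text{and}\quad u_k\le C(\hat u_k+\lambda)\qquad\text{for all }k.\tag{S.8}$$
*There is a constant $C_2$ such that, on this event, every $k$ with $u_k\ge C_2\lambda$ is kept in Step 2.*

*Proof.* *The moment utility.* Bessel's inequality and Lemma 2 give $\sum_kD_k\le\mathrm{var}(h^2)\le C$. We have $D_k=\sum_j[E\{R^2g_{k,j}(X_k)\}]^2$, and each $R^2g_{k,j}(X_k)$ has bounded variance. By Chebyshev's inequality, each block mean is within $C\lambda^{1/2}$ of its target with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-p^{-2}$. A union bound gives $|\widehat D_k^{1/2}-D_k^{1/2}|\le C\lambda^{1/2}$ for all $k$, and hence (S.8).

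*The MBKR.* Let $\rho_k(x,y)$ be the correlation in (1.1) for $(X_k,R)$. For any $x_1,\dots,x_p$, the indicators $I(X_k\le x_k)$ are independent. Bessel's inequality gives $\sum_k\rho_k^2(x_k,y)\le1$, and integrating gives $\sum_kM_k\le1$.

Fix $k$, and let $P$ and $\widehat P$ be the true and empirical laws of $(X_k,R)$. We use the relative Vapnik-Chervonenkis inequalities (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) for the class of rectangles. Since $\log n\le\log p$, they show that, with probability at least $1-p^{-2}$,
$$|\widehat P(E)^{1/2}-P(E)^{1/2}|\le C_3\lambda^{1/2}\quad\text{for every product of intervals }E.\tag{S.9}$$

Given $(x,y)$, choose whichever of $\{X_k\le x\}$ and its complement has the smaller empirical probability. Do the same for $\{R\le y\}$. Let $a$ and $b$ be the probabilities of the two chosen events, and let $q$ be that of their intersection. Put $w=q^{1/2}-(ab)^{1/2}$, and use hats for empirical versions.

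Call $(x,y)$ regular if $\hat a,\hat b\ge100C_3^2\lambda$. At a regular point, (S.9) gives $a\asymp a(1-a)\asymp\hat a$, $b\asymp b(1-b)\asymp\hat b$ and $|\hat w-w|\le3C_3\lambda^{1/2}$. Now $q-ab=w\{q^{1/2}+(ab)^{1/2}\}$, and $q^{1/2}+(ab)^{1/2}\asymp|w|+(ab)^{1/2}$. Therefore
$$\rho_k^2\asymp w^2+\frac{w^4}{\hat a\hat b},\qquad \hat\rho_k^2\asymp\hat w^2+\frac{\hat w^4}{\hat a\hat b}.$$
So each of $\rho_k^2$ and $\hat\rho_k^2$ is at most $C$ times the other plus $C\{\lambda+\lambda^2/(\hat a\hat b)\}$.

Average these bounds over the grid of points $(X_{i,k},R_j)$. For a continuous coordinate, the smaller empirical probability runs through the values $\min(i,n'-i)/n'$. For a finitely supported $X_k$ and large $n$, (S.9) shows that it exceeds a constant except at the largest atom, where both correlations are zero. The points that are not regular thus contribute at most $C\lambda$. The regular points contribute at most $C\lambda^2\log^2(1/\lambda)\le C\lambda$ to the average of $\lambda^2/(\hat a\hat b)$.

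This proves (S.8) for this $k$, with $M_k$ replaced by $\widetilde M_k=n'^{-2}\sum_{i,j}\rho_k^2(X_{i,k},R_j)$. Up to an error of $1/n'$, $\widetilde M_k$ is a $U$-statistic of order two with mean $M_k$ and a kernel in $[0,1]$. Bernstein's inequality for $U$-statistics (Hoeffding (1963)) gives $|\widetilde M_k-M_k|\le M_k/2+C\lambda$ with probability at least $1-2p^{-2}$. A union bound over $k$ gives (S.8).

*The ranking.* Suppose $u_k\ge C_2\lambda$ and $\hat u_l\ge\hat u_k$. By (S.8) with $C\ge1$, $u_l\ge(C_2/C^2-2)\lambda$. Since $\sum_lu_l\le C$, there are at most $1/(4\lambda)$ such $l$ when $C_2$ is large. ∎

**Lemma 5.** *For every integer $N\ge3$, $D_k\le C_N(M_k+\|h\|^{2N})$. If the coding of $X_k$ has exponent one, then $T_k(h)^2\le CM_k$.*

*Proof.* For $g\in L^2(\mu_k)$, define a seminorm by
$$\Gamma(g)^2=\int\mathrm{cov}^2\{g(X_k),I(X_k\le x)\}\,d\mu_k(x).$$
Clearly $\Gamma(g)\le\mathrm{sd}(g)$. If $\Gamma(g)=0$, then by (A2) the covariance vanishes on the support of $\mu_k$. It then vanishes for every $x$, so $g$ is constant. Since $\mathcal W_k$ has finite dimension,
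$$\Gamma(g)\ge c\,\mathrm{sd}(g),\qquad g\in\mathcal W_k.\tag{S.10}$$

Let $\psi$ be smooth with compact support. Then
$$\mathrm{cov}\{\psi(R),I(X_k\le x)\}=-\int\psi'(y)\,\mathrm{cov}\{I(R\le y),I(X_k\le x)\}\,dy .$$
As $\|h\|\le1$, the density of $R$ at $y$ is at least $(3/4)\phi(|y|+2)$. The Cauchy-Schwarz inequality therefore gives
$$\Gamma[E\{\psi(R)\mid X_k\}]^2\le C_\psi M_k.\tag{S.11}$$
Write $\Psi(u)=E\psi(u+\varepsilon)$, so that $E\{\psi(R)\mid X_k\}=E\{\Psi(h)\mid X_k\}$.

For the first claim, note that $\Psi^{(j)}(0)=\int\psi\,\mathrm{He}_j\,\phi$. The functions $\mathrm{He}_j\phi$, $j<N$, are linearly independent on $(-1,1)$. We can thus choose $\psi$ so that $\Psi(u)$ and $u^2$ have the same derivatives at zero of all orders below $N$. As $\Psi^{(N)}$ is bounded, $|\Psi(u)-u^2|\le C_N|u|^N$ for all $u$. By Lemma 2, $E\{\psi(R)\mid X_k\}$ is within $C_N\|h\|^N$ of $E(h^2\mid X_k)$ in $L^2$. Now apply (S.10) and (S.11).

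For the second claim, take $\psi(y)=L^2\psi_0(y/L)$, where $\psi_0$ is a fixed smooth function with compact support and $\psi_0''(0)=2$. Then $|\Psi''(u)-2|\le C(1+|u|)/L$. Write $h=h_0+\Delta$, where $h_0=E(h\mid\mathbf x_{-k})$ and $\|\Delta\|^2=T_k(h)$. Taylor's theorem, Hölder's inequality and Lemma 2 give
$$\|\Psi(h)-\Psi(h_0)-\Psi'(h_0)\Delta-\Delta^2\|\le CT_k(h)/L .$$

The conditional mean of $\Psi(h_0)+\Psi'(h_0)\Delta$ given $X_k$ lies in $V_k$. That of $\Delta^2$ equals $|H|^2$ for a curve with $\mathrm{var}(H)=T_k(h)$. By (S.12) below, their sum is an element of $\mathcal W_k$ with standard deviation at least $cT_k(h)$. Thus (S.10) gives
$$\Gamma[E\{\psi(R)\mid X_k\}]\ge(c-C/L)\,T_k(h).$$
Fix a large $L$ and apply (S.11). ∎

*Completion of the proof.* For parts 1 and 2, condition on the first half of the sample and on the event in Lemma 3. Let $T_k(f)\ge A\tau^*$, where $A$ is a large constant. If $X_k$ appears in $\hat f$, it is kept. Otherwise,
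$$A\tau^*\le T_k(f)=T_k(h)\le\|h\|^2\le C\kappa .$$
For large $A$ this rules out $\tau^*=\kappa$. Hence $\alpha>0$ and $\tau^*=\kappa(\lambda^{1/2}/\kappa)^\alpha$. Now (S.7) with $t=C\kappa$ gives
$$D_k\ge c(A/C)^{2/\alpha}\lambda .$$
Part 1 follows from Lemma 4.

In part 2 we have $\|h\|^2\le C\lambda^\eta$. Lemma 5 with $N\ge\max(3,1/\eta)$ gives $D_k\le C_\eta(M_k+\lambda)$. Hence $M_k\ge C_2\lambda$ for large $A$, and Lemma 4 applies.

In part 3, $h=f$. If $\alpha=0$ there is nothing to prove, since $T_k(f)\le1$. Otherwise use (S.7) with $t=1$ for the moment utility, or the second claim of Lemma 5 for the MBKR, and then Lemma 4. ∎

### S5. Proof of Proposition 1

*Part 1, upper bound.* Let $H(x)=\sum_{a\in A}\mathbf h_ax^a$ be feasible in (2.2), with $0<\delta\le1$. The $L^2(\mu)$ norm is a norm on the span of the monomials $x^{a+a'}$, $a,a'\in A$, because $\mu$ has at least $2m+1$ support points. So all coefficients of $|H|^2-E|H|^2$ are $O(\delta)$. It follows that $|H(x)|\le C$ for all real $|x|\le\delta^{-1/(2m)}$. Rescaling this interval to $[-1,1]$ gives $|\mathbf h_a|\le C\delta^{a/(2m)}$. Hence $\mathrm{var}(H)\le C\delta^{a_1/m}$.

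*Part 1, lower bound.* We use the sum-of-squares identity for mediated sets of Reznick (1989), which can be derived as follows. Write each $a\in A\setminus\{0,m\}$ as the midpoint of $a^-<a^+$ in $A$. Start a random walk at $a_1$, move from $a$ to $a^-$ or $a^+$ with equal probability, and stop at $0$ or $m$. The walk is a bounded martingale, has a finite expected lifetime, and ends at $m$ with probability $a_1/m$.

Let $\pi_a$ be the expected number of visits to $a$. Summing the expected increments of $x^{2a}$ along the walk gives
$$x^{2a_1}+\sum_{a\in A\setminus\{0,m\}}\frac{\pi_a}2\,(x^{a^-}-x^{a^+})^2=1-\frac{a_1}m+\frac{a_1}mx^{2m}.$$
The left side is $|H(x)|^2$ for a curve $H$ that has $x^{a_1}$ as a component. For small $t$, the curve $H(tx)/2$ has mean squared length at most one and variance at least $ct^{2a_1}$. Its squared length has standard deviation at most $Ct^{2m}$. Thus $\omega(\delta)\ge c\delta^{a_1/m}$.

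*Part 2.* Suppose $\mu$ has $L$ support points, and put $m'=\lceil L/2\rceil$. Then $m'\le m$ and $m'<L$. Take a monic polynomial $w$ of degree $2m'$ that vanishes on the support. For small $t>0$, the polynomial $1+tw$ is positive on $\mathbb R$. It therefore equals $H_1^2+H_2^2$ for two polynomials whose larger degree is $m'$. The curve $(H_1,H_2)$ has length one on the support. It is not constant there, since $L>m'$. Hence $\omega(0)>0$.

If $V$ contains a nonconstant indicator $I$, use the curve $2I-1$.

*Part 3.* The space contains the polynomials of degree at most $m$, so $\omega(\delta)\ge c\delta^{1/m}$. Conversely, apply the upper bound argument of part 1 on each piece. All nonconstant coefficients of a feasible curve are then $O(\delta^{1/(2m)})$. By continuity at the knots, the constant terms on different pieces differ by $O(\delta^{1/(2m)})$. Hence $\mathrm{var}(H)\le C\delta^{1/m}$. ∎

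### S6. Proof of Theorem 4

*Parts 1 and 2.* The criterion for exponent zero is the statement $\omega(0)>0$ from Section S1.

Suppose no nonconstant curve has $|H|^2\in V$. By (S.1) and compactness, the $L^2(\mu)$ distance from $|H|^2$ to $V$ is bounded away from zero over centered curves with $\mathrm{var}(H)=1$. For any curve, $|H|^2-|H-EH|^2\in V$. Therefore
$$\mathrm{sd}(|H|^2)\ge\mathrm{dist}(|H|^2,V)\ge c\,\mathrm{var}(H)\tag{S.12}$$
for all curves, and the exponent is one.

Suppose instead that $w=|H|^2\in V$ for a nonconstant curve $H$. The curve $\tfrac12(tH,\ 1-t^2w/2)$ has squared length $\tfrac14(1+t^4w^2/4)$ and variance at least $ct^2$. Hence $\omega(Ct^4)\ge ct^2$ for small $t$, and the exponent is at most $1/2$.

This proves part 1 and excludes the interval $(1/2,1)$. It also shows that (S.12) holds whenever the exponent is one.

Rationality was shown in Section S1. Proposition 1 provides the values $0$ and $1$. For integers $a\ge1$ and $m\ge2a$, let $\mu$ be uniform on $[0,1]$ and take $A=\{0,a,a+1,\dots,m\}$. Then $a$ is the midpoint of $0$ and $2a$, and every other interior element is the midpoint of its neighbors. The exponent is $a/m$. This proves part 2.

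*Part 3.* The set $A=\{0,1,2,4,\dots,2^{r-2}\}$ gives the exponent $2^{2-r}$. For the bound we use facial reduction (Borwein and Wolkowicz (1981)), in the way Sturm (2000) used it to obtain error bounds.

Assume the exponent is positive. For symmetric $G$, put $\mathcal N(G)=\mathrm{sd}(\mathbf e^{\mathrm T}G\mathbf e)$, which is a seminorm. Let $\mathbf b$ be the coordinate vector corresponding to $e_0$. Since $\omega(0)=0$, the only positive semidefinite matrices with $\mathcal N(G)=0$ are the multiples of $\mathbf b\mathbf b^{\mathrm T}$.

We construct subspaces $\mathbb R^r=S_0\supsetneq S_1\supsetneq\cdots$, all containing $\mathbf b$, with orthogonal projections $\Pi_i$. They satisfy
$$\mathrm{tr}\{(\mathbf I-\Pi_i)G\}\le C\delta^{2^{1-i}}\tag{S.13}$$
for all $\delta\le1$ and all positive semidefinite $G$ with $\mathrm{tr}\,G\le1$ and $\mathcal N(G)\le\delta$. For $i=0$ the left side is zero.

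Suppose $S_i$ has been constructed and $\dim S_i\ge2$. Among symmetric matrices supported on $S_i$, the kernel of $\mathcal N$ contains none that is positive definite on $S_i$. By separation, some nonzero positive semidefinite $A_i$ supported on $S_i$ is orthogonal to this kernel. The kernel contains $\mathbf b\mathbf b^{\mathrm T}$, so $A_i\mathbf b=0$. Also, $|\mathrm{tr}(A_iG')|\le C\mathcal N(G')$ for all symmetric $G'$ supported on $S_i$. Set $S_{i+1}=S_i\cap\ker A_i$.

For $G$ as above, let $G'=\Pi_iG\Pi_i$. Positive semidefiniteness and (S.13) give $\|G-G'\|\le C\delta^{2^{-i}}$. Hence $\mathrm{tr}(A_iG')\le C\delta^{2^{-i}}$. Since $A_i\succeq c(\Pi_i-\Pi_{i+1})$, (S.13) holds for $i+1$.

The construction stops at $S_j=\mathrm{span}(\mathbf b)$ for some $j\le r-1$. At that stage (S.13) reads $\mathrm{tr}\,G-G_{00}\le C\delta^{2^{1-j}}$. The exponent is therefore at least $2^{1-j}\ge2^{2-r}$. ∎
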